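# Disentanglement via Mechanism Sparsity without Noise, Actions or Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

*Mechanism sparsity* seeks latent factors as the coordinates in which the dynamics has the fewest dependencies. Existing guarantees for latent states also rely on noise: they use a transition density, which is usually required to factorize. In this work, we prove that sparsity can suffice on its own. Take any graph in which every factor has a parent, and draw the mechanisms from stationary Gaussian processes. Almost surely, no homeomorphic change of coordinates reduces the number of edges of the resulting *deterministic* system. Every change of coordinates that keeps this number recovers the graph and partially disentangles the factors. No actions are needed, so the causal graph of such a system is an invariant of topological conjugacy. For a large class of graphs, including all those with distinct parent sets, we determine the remaining ambiguity exactly. The proof replaces Jacobians by the cohomology of superlevel sets. Finally, we extend the result to approximate fits on a bounded window and to correlated Gaussian noise.

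## 1 Introduction

A recurring hypothesis in representation learning is that the right variables for describing the world are those that interact sparsely (Bengio, 2017). The same hypothesis drives methods that learn coordinates and governing equations together (Champion et al., 2019). It raises a basic question of *identifiability*: does a sparse dynamical system determine its own variables?

Lachapelle et al. (2022) gave a positive answer for stochastic systems. Lachapelle and Lacoste-Julien (2022) extended it to arbitrary graphs, describing the remaining entanglement through a relation they call *consistency*, and stressed that sparsity is what drives disentanglement in this theory. Yet sparsity enters their proof only after conditional independence and an exponential family have reduced the unknown change of coordinates to a matrix. The nonparametric theory of Lachapelle et al. (2026) still requires both models to have factorized transition densities with full support. None of these arguments applies to a system without noise.

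There are good reasons to doubt that anything survives in that case. Near a hyperbolic fixed point, an invertible system is linear in suitable coordinates. Delay coordinates turn a system into a shift register (Takens, 1981). Weakly coupled expanding circle maps are topologically conjugate to uncoupled ones (Shub, 1969). We show that these obstacles disappear when the mechanisms *fold* the state space in sufficiently many ways, as random mechanisms do.

**Contributions:** We prove that the sparsest description of a sufficiently folded deterministic system recovers its graph and partially disentangles its factors (Thm. 5). The learned model may use any homeomorphic representation and any continuous mechanisms. The assumptions hold almost surely for Gaussian process mechanisms (Prop. 6). For graphs without what we call *slack edges*, we characterize all sparsest representations and obtain a necessary and sufficient criterion for complete disentanglement (Prop. 7). We then treat approximate fits (Thm. 8) and noise (Prop. 9).

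Among related works, Li et al. (2025) allow instantaneous dependence but need a positive, three times differentiable density. Ahuja et al. (2022) treat deterministic dynamics and express identifiability through the equivariances of a known mechanism or class of mechanisms. Baumgartner et al. (2026) apply sparsity to deterministic systems whose state is observed and whose parameters are latent. Cotler et al. (2019) ask an analogous question about quantum Hamiltonians. We take the scheme of matching factors and counting edges from Lachapelle et al. (2022). Level sets obstruct approximation by narrow networks in Johnson (2019), and cohomology obstructs superpositions of algebraic functions in Arnold (1970). We also use the interleaving argument of persistent homology (Cohen-Steiner et al., 2007).

## 2 Background

### 2.1 A noise-free latent causal model

We observe $X^t\in\mathbb R^{d_x}$ and actions $A^t\in\mathbb R^m$. The case of main interest is $m=0$. Latent factors $Z^t\in\mathbb R^d$ generate the observations through
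$$X^t=f(Z^t),\qquad Z^{t+1}=\lambda(Z^t,A^t),$$
where $f:\mathbb R^d\to\mathbb R^{d_x}$ is a homeomorphism onto its image.

Write $n:=d+m$, $[n]:=\{1,\dots,n\}$ and $w:=(z,a)\in\mathbb R^n$. Throughout, $|\cdot|$ denotes the maximum norm of a vector or the size of a set. A function *depends on* a coordinate if changing that coordinate alone can change its value.

A graph $G=[G^z\ G^a]\in\{0,1\}^{d\times n}$ has parent sets $\mathrm{Pa}(i):=\{j\in[n]:G_{ij}=1\}$, child sets $\mathrm{Ch}(j):=\{i\in[d]:G_{ij}=1\}$, and $\|G\|_0$ edges. Let
$$\mathcal M_G:=\{\mu:\mathbb R^n\to\mathbb R^d\text{ continuous}\;:\;\text{each }\mu_i\text{ depends only on }w_{\mathrm{Pa}(i)}\}.$$
Spaces of continuous functions carry the topology of uniform convergence on compact sets.

A *model* is a triple $\theta=(f,\lambda,G)$ with $\lambda\in\mathcal M_G$. We write $\theta$ for the ground truth and $\hat\theta$ for a learned model, whose parent sets are $\widehat{\mathrm{Pa}}(i)$. We assume that every ground-truth factor has a parent. A factor without one would be constant after the first step.

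### 2.2 Model equivalence and complete disentanglement

**Definition 1 (Observational equivalence).** Two models are **observationally equivalent** if their decoders have the same image and they predict the same next observation from every observation and action.

By invariance of domain, such models have the same latent dimension. The map $v:=\hat f^{-1}\circ f$ is then a homeomorphism of $\mathbb R^d$. With $V(z,a):=(v(z),a)$, equivalence reads
$$v\circ\lambda=\hat\lambda\circ V.\tag{1}$$
For $m=0$, this is topological conjugacy. We write $\hat z=v(z)$ and $\hat w=V(w)$, and say that $z_i$ depends on $\hat z_j$ when $(v^{-1})_i$ does. To *relabel* the learned factors is to permute the coordinates of $\hat z$, changing $\hat f$, $\hat\lambda$ and $\hat G$ accordingly.

**Definition 2 (Complete disentanglement).** A learned model is **completely disentangled** if, after relabeling, each $z_i$ depends only on $\hat z_i$.

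Every homeomorphism $v$ satisfies (1) for some $\hat\lambda$. Fitting the data therefore puts no restriction on $v$, and any restriction must come from the number of edges.

## 3 Disentanglement via Sparsity Alone

### 3.1 Adapted representations and slack edges

We first describe the changes of coordinates that sparsity cannot detect.

**Definition 3 (Adapted representation).** A homeomorphism $v$ is **$G$-adapted** if $z_i$ depends on $\hat z_j$ only when
$$\mathrm{Pa}(j)\subseteq\mathrm{Pa}(i)\quad\text{and}\quad\mathrm{Ch}(i)\subseteq\mathrm{Ch}(j).\tag{2}$$

For a factor $i$, define
$$D(i):=\{j\in[d]:\mathrm{Pa}(j)\subseteq\mathrm{Pa}(i)\},\qquad \mathrm{Tw}(i):=\{j\in[d]:\mathrm{Pa}(j)=\mathrm{Pa}(i)\}.$$
We call $\mathrm{Tw}(i)$ the *twin class* of $i$. It contains $i$.

**Definition 4 (Slack edge).** An edge $i\to k$ between factors is **slack** if $\mathrm{Pa}(k)\subseteq D(i)$ and $|\mathrm{Pa}(k)\cap\mathrm{Tw}(i)|>|\mathrm{Tw}(k)|$.

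There are no slack edges when all twin classes have the same size. This covers every graph with distinct parent sets, as well as the four graphs in the experiments of Lachapelle and Lacoste-Julien (2022).

### 3.2 Identifying the graph and the factors

The following is our main result. It is proved in App. A.3.

**Theorem 5 (Disentanglement via sparsity alone).** *Let $\theta$ and $\hat\theta$ be observationally equivalent. Assume:*

1. **[Joint folding]** *The translates $\lambda(\cdot+s)$, $s\in\mathbb R^n$, are dense in $\mathcal M_G$.*

*Then $\|\hat G\|_0\ge\|G\|_0$. Assume in addition:*

2. **[Sparsity]** $\|\hat G\|_0\le\|G\|_0$.

*Then the learned factors can be relabeled so that $\hat G=G$ and $z_i$ depends on $\hat z_j$ only if $\mathrm{Pa}(j)\subseteq\mathrm{Pa}(i)$. Assume in addition, for every factor $k$:*

3. **[Folding along each parent]** *For each $l\in\mathrm{Pa}(k)$, the translates $\lambda_k(\cdot+te_l)$, $t\in\mathbb R$, are dense in $C(\mathbb R^{\mathrm{Pa}(k)})$.*
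4. **[Nondegeneracy]** *For each $C\subseteq\mathrm{Pa}(k)$ with $|C|\le|\mathrm{Tw}(k)|$, there is a dense set of $w\in\mathbb R^n$ for which $w_C$ is an isolated point of*
$$\{w'_C:\lambda_{\mathrm{Tw}(k)}(w'_C,w_{[n]\setminus C})=\lambda_{\mathrm{Tw}(k)}(w)\}.$$

*Then, with the same labels, $z_i$ depends on $\hat z_j$ only if $j\in\mathrm{Pa}(k)$ for every edge $i\to k$ that is not slack. In particular, if $G$ has no slack edge, then $v$ is $G$-adapted.*

Taking $m=0$, two topologically conjugate systems that satisfy joint folding have isomorphic graphs. If no parent set is contained in that of another factor, Assumptions 1 and 2 already give complete disentanglement.

The **folding assumptions** take the place of sufficient variability. They ask that every behaviour allowed by the graph occur, approximately, somewhere in the state space. This is universality in the sense of Birkhoff (1929). The assumptions are global, but they hold with probability one under a standard nonparametric prior (App. A.4).

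**Proposition 6 (Random mechanisms fold).** *Let $\lambda^0\in\mathcal M_G$ be bounded, Lipschitz and $C^1$, for instance zero. Let $\xi_1,\dots,\xi_d$ be independent centered stationary Gaussian processes, with $\xi_i$ indexed by $\mathbb R^{\mathrm{Pa}(i)}$. Suppose each has $C^1$ paths and an everywhere positive spectral density. Then $\lambda=\lambda^0+\xi$ almost surely satisfies Assumptions 1, 3 and 4.*

This includes squared exponential kernels of any amplitude and length scale. The exceptional null set does not depend on the learned model, which may be chosen with full knowledge of $\lambda$.

Without slack edges, the conclusion of Thm. 5 cannot be improved.

**Proposition 7 (The exact ambiguity).** *If $v$ is $G$-adapted and $\lambda\in\mathcal M_G$, then $v\circ\lambda\circ V^{-1}\in\mathcal M_G$.*

*Hence, if $G$ has no slack edge and Assumptions 1, 3 and 4 hold, the sparsest models equivalent to $\theta$ are, up to relabeling, exactly those obtained from $G$-adapted homeomorphisms. They are all completely disentangled if and only if no pair of factors $i\ne j$ satisfies (2).*

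#### 3.2.1 An example & interpretation

Consider $d\ge4$ factors on a ring, evolving by
$$Z_i^{t+1}=\lambda_i(Z^t_{i-1},Z^t_i,Z^t_{i+1}),$$
with mechanisms drawn as in Prop. 6. Almost surely, every coordinate system needs at least $3d$ edges. Those that achieve $3d$ consist of the true factors, permuted and individually reparameterized.

For general graphs, (2) differs from the consistency of Lachapelle and Lacoste-Julien (2022), which permits $z_i$ to depend on $\hat z_j$ when $\mathrm{Pa}(i)\subseteq\mathrm{Pa}(j)$ and $\mathrm{Ch}(i)\subseteq\mathrm{Ch}(j)$. *The inclusion between parents is reversed.* Their mechanisms output natural parameters, which transform by the inverse transpose of a linear change of coordinates. Here, mechanisms output states, which transform by the change of coordinates itself.

### 3.3 Approximate fits and noisy dynamics

Thm. 5 assumes an exact fit on the whole state space. When the distortion of the representation is bounded, an approximate fit on a bounded window is enough. Both results of this section are proved in App. A.5.

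**Theorem 8 (Stability).** *Let $\lambda\in\mathcal M_G$ satisfy Assumptions 1, 3 and 4, and fix $L\ge1$ and $\delta>0$. There exist $R,\eta>0$ with the following property. Let $\lambda':\mathbb R^n\to\mathbb R^d$ be any map, let $v$ and $v^{-1}$ be $L$-Lipschitz, and let $\hat\lambda\in\mathcal M_{\hat G}$ with $\|\hat G\|_0\le\|G\|_0$. Suppose that*
$$|\lambda'(w)-\lambda(w)|\le\eta\quad\text{and}\quad|v(\lambda'(w))-\hat\lambda(V(w))|\le\eta\qquad\text{for }|w|\le R.$$
*Then, after relabeling, $\hat G=G$, and on $\{|z|\le1/\delta\}$ the map $v$ is within $\delta$ of a homeomorphism that obeys the dependence restrictions of Thm. 5.*

Here $\lambda'$ plays the role of the true dynamics. It need only be approximately sparse on the window, and it is arbitrary elsewhere.

This also reaches residual dynamics $\lambda'(w)=z+\xi(w)$, where $G$ has all self-loops and $\xi$ satisfies joint folding. Moving the origin to $s$ turns this system into $z+\xi(w+s)$, which for suitable $s$ is close to $\lambda$ on the window. Its graph is therefore identified among all bi-Lipschitz representations.

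Finally, Gaussian noise leaves the conclusions unchanged.

**Proposition 9 (Correlated Gaussian noise).** *Let $Z^{t+1}=\lambda(Z^t,A^t)+\varepsilon^t$, where the $\varepsilon^t$ are independent copies of $\varepsilon\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. Replace (1) by the condition that, for every $S\subseteq[d]$, the law of $v_S(\lambda(w)+\varepsilon)$ depends only on the coordinates $\hat w_j$ with $j\in\bigcup_{k\in S}\widehat{\mathrm{Pa}}(k)$. Then Thm. 5 remains true, and every $G$-adapted $v$ meets this condition with $\hat G=G$.*

The condition holds for any exactly fitting structural model with graph $\hat G$, however its noise is shared between factors.

## 4 Conclusion

We showed that the number of edges alone identifies the graph of a sufficiently folded system and restricts the entanglement of its factors. The result needs no noise, no actions and no differentiability of the representation. Some questions remain open. The folding assumptions are sufficient, and we do not claim that they are necessary. The constants in Thm. 8 come from compactness and are not explicit. For graphs with slack edges, we recover the graph but only bound the ambiguity in the factors.

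## References

K. Ahuja, J. Hartford, and Y. Bengio. Properties from mechanisms: an equivariance perspective on identifiable representation learning. *ICLR*, 2022.

V. I. Arnold. Topological invariants of algebraic functions II. *Functional Analysis and Its Applications*, 4, 1970.

M. W. Baumgartner, A. Lei, J. Watson, and I. Posner. Disentangling dynamical systems: causal representation learning meets local sparse attention. arXiv:2603.14483, 2026.

Y. Bengio. The consciousness prior. arXiv:1709.08568, 2017.

G. D. Birkhoff. Démonstration d'un théorème élémentaire sur les fonctions entières. *C. R. Acad. Sci. Paris*, 189, 1929.

V. I. Bogachev. *Gaussian Measures*. AMS, 1998.

K. Champion, B. Lusch, J. N. Kutz, and S. L. Brunton. Data-driven discovery of coordinates and governing equations. *PNAS*, 116, 2019.

D. Cohen-Steiner, H. Edelsbrunner, and J. Harer. Stability of persistence diagrams. *Discrete & Computational Geometry*, 37, 2007.

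J. Cotler, G. Penington, and D. Ranard. Locality from the spectrum. *Communications in Mathematical Physics*, 368, 2019.

B. Iversen. *Cohomology of Sheaves*. Springer, 1986.

J. Johnson. Deep, skinny neural networks are not universal approximators. *ICLR*, 2019.

S. Lachapelle and S. Lacoste-Julien. Partial disentanglement via mechanism sparsity. arXiv:2207.07732, 2022.

S. Lachapelle, P. Rodríguez López, Y. Sharma, K. Everett, R. Le Priol, A. Lacoste, and S. Lacoste-Julien. Disentanglement via mechanism sparsity regularization: a new principle for nonlinear ICA. *CLeaR*, 2022.

S. Lachapelle, P. Rodríguez López, Y. Sharma, K. Everett, R. Le Priol, A. Lacoste, and S. Lacoste-Julien. Nonparametric partial disentanglement via mechanism sparsity: sparse actions, interventions and sparse temporal dependencies. *JMLR*, 27, 2026.

Z. Li, Y. Shen, K. Zheng, R. Cai, X. Song, M. Gong, G. Chen, and K. Zhang. On the identification of temporally causal representation with instantaneous dependence. *ICLR*, 2025.

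G. Maruyama. The harmonic analysis of stationary stochastic processes. *Mem. Fac. Sci. Kyushu Univ. Ser. A*, 4, 1949.

M. Shub. Endomorphisms of compact differentiable manifolds. *American Journal of Mathematics*, 91, 1969.

F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Mathematics*, 898, 1981.

## A Theory

### A.1 First insight

By (1), the function $v_k\circ\lambda$ depends on only $\hat p:=|\widehat{\mathrm{Pa}}(k)|$ learned coordinates. Each of its superlevel sets is therefore a product with $\mathbb R^{n-\hat p}$. Suppose it is also a function of $p$ true coordinates and has a hill in those coordinates. Then a piece of a superlevel set equals $K\times\mathbb R^{n-p}$ with $K$ compact, and cohomology forces $\hat p\ge p$.

The difficulty is that folding produces only *approximate* hills, and a single approximate hill proves nothing. For any continuous $g$, any $p<n$ and any $\epsilon\neq0$, the function $g(w_1,\dots,w_p)+\epsilon w_n$ is itself a coordinate of a homeomorphism. Lemma 12 overcomes this by looking at the lowest degree in which any mechanism of $\mathcal M_G$ creates robust cohomology. A class of that degree cannot be destroyed by what happens elsewhere.

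### A.2 Central lemmas and definitions

For a locally compact subset $E$ of Euclidean space, $H_c^q(E)$ denotes sheaf cohomology with compact supports and real coefficients. We use four standard facts (see Iversen, 1986, Ch. III).

* **(H1)** Proper maps induce pullbacks, functorially. In particular, classes restrict to closed subsets. The group $H^q_c(E)$ vanishes for $q<0$, and $H^0_c(E)$ consists of the compactly supported locally constant functions.
* **(H2)** For $U$ open in $E$, there is an exact sequence $H_c^{q-1}(E\setminus U)\to H_c^q(U)\to H_c^q(E)$. The second map is called *extension*. Both maps commute with restriction to a closed subset of $E$.
* **(H3)** If $E$ is an increasing union of open sets $U_r$, then $H_c^q(E)$ is the direct limit of the $H_c^q(U_r)$ under extension.
* **(H4)** $H_c^q(E\times\mathbb R^r)\cong H_c^{q-r}(E)$, compatibly with restrictions.

**Definition 10 (Couplings and hills).** Let $u:\mathbb R^d\to\mathbb R$ be continuous.

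* It **couples** $i$ and $l$ if, for some fixed values of the other coordinates, it depends both on $y_i$ and on $y_l$. For $i=l$, this means that it depends on $y_i$.
* It **admits a hill over** $P\subseteq[n]$ if some $\mu\in\mathcal M_G$ depending only on $w_P$ satisfies $u(\mu(0))>u(\mu(w))$ whenever $|w_P|=1$.

**Lemma 11 (Couplings create hills).** *If $u$ couples $i$ and $l$, then $u$ or $-u$ admits a hill over $\mathrm{Pa}(i)\cup\mathrm{Pa}(l)$.*

*Proof.* If $i=l$, choose $y,y'$ that differ only in coordinate $i$ and satisfy $u(y)>u(y')$. Take $\mu(w):=y+|w_{\mathrm{Pa}(i)}|(y'-y)$.

If $i\ne l$, let $g(a,b)$ be a slice of $u$ in the coordinates $(y_i,y_l)$ that depends on both. Call $(a_0,a_1,b_0,b_1)$ a *corner* of $g$ if $g(a_0,b_0)$ exceeds every value of $g$ on
$$\big(\{a_1\}\times[b_0,b_1]\big)\cup\big([a_0,a_1]\times\{b_1\}\big),$$
where endpoints of intervals may come in either order. A corner gives the required hill: freeze the other coordinates and set
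$$\mu_i(w):=a_0+|w_{\mathrm{Pa}(i)}|(a_1-a_0),\qquad\mu_l(w):=b_0+|w_{\mathrm{Pa}(l)}|(b_1-b_0).$$
Suppose then that neither $g$ nor $-g$ has a corner.

For a compact interval $J$, let $M_J(b)$ and $m_J(b)$ be the maximum and minimum of $g(\cdot,b)$ on $J$. Both are continuous. Suppose $m_J(b^*)<M_J(b^*)$. Let $a_1\in J$ minimize $g(\cdot,b^*)$, and take an open interval $U\ni b^*$ with $\sup_U g(a_1,\cdot)<\inf_U M_J$. If $M_J(b_0)>M_J(b_1)$ for some $b_0,b_1\in U$, then a maximizer $a_0\in J$ of $g(\cdot,b_0)$ yields a corner. So $M_J$ is constant near $b^*$, and by symmetry so is $m_J$.

The set where $(m_J,M_J)$ takes its value at $b^*$ is thus open and closed, hence all of $\mathbb R$. For every $J$, therefore, either $M_J$ is constant, or $J$ is *flat*, meaning that $g(\cdot,b)$ is constant on $J$ for every $b$.

Let $A$ be the closed set of points with no flat neighbourhood. It is nonempty because $g$ depends on $a$. For $a\in A$, the value $g(a,b)=\lim_{\epsilon\downarrow0}M_{[a-\epsilon,a+\epsilon]}(b)$ does not depend on $b$. On each component of $\mathbb R\setminus A$, the function $g(\cdot,b)$ is constant and equal to its value at a finite endpoint, which lies in $A$. So $g$ does not depend on $b$, a contradiction. ∎

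**Lemma 12 (Hills survive every change of coordinates).** *Assume joint folding, and let $u$ admit a hill over $P$. If $V$ is any homeomorphism of $\mathbb R^n$ and $u\circ\lambda\circ V^{-1}$ depends only on a set of $\hat p$ coordinates, then $\hat p\ge|P|$.*

*Proof.* For $\mu\in\mathcal M_G$, a locally closed $B\subseteq\mathbb R^n$ and $\alpha\in\mathbb R$, put
$$E_\alpha(\mu,B):=\{w\in B:u(\mu(w))\ge\alpha\}.$$
Call $(\mu,B)$ *$q$-persistent* if the restriction $H_c^q(E_\alpha(\mu,B))\to H_c^q(E_\beta(\mu,B))$ is nonzero for some $\alpha<\beta$. A *box* is a product of $n$ bounded open intervals. A *half-open box* is the same, except that one interval includes one of its endpoints.

The first two steps select a degree $q$. The third finds a class of that degree for $\lambda$ in a box, the fourth extends it to $\mathbb R^n$, and the fifth concludes.

**Step 1:** Let $\mu$ witness the hill, let $B:=(-1,1)^n$, and choose
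$$\max_{|w_P|=1}u(\mu(w))<\alpha<\beta<u(\mu(0)).$$
At these two levels, the superlevel sets are products of $(-1,1)^{n-|P|}$ with nonempty compact sets $K_\alpha\supseteq K_\beta$. The constant function $1$ on $K_\alpha$ has nonzero restriction to $K_\beta$. By (H4), $(\mu,B)$ is $(n-|P|)$-persistent.

Let $q$ be the least integer such that $(\mu,B)$ is $q$-persistent for some $\mu\in\mathcal M_G$ and some box $B$. Then $0\le q\le n-|P|$.

**Step 2:** No pair $(\mu,B)$ with $B$ a half-open box is $(q-1)$-persistent. To see this, suppose the $j$th interval of $B$ is $[a,b)$; the other case is symmetric. Let $\tilde B$ be the box in which this interval is replaced by $(2a-b,b)$, and let $\rho$ replace $w_j$ by $a+|w_j-a|$.

Since $\rho$ acts coordinatewise, $\mu\circ\rho\in\mathcal M_G$. Moreover, $\rho$ is a proper retraction of $E_\alpha(\mu\circ\rho,\tilde B)$ onto its closed subset $E_\alpha(\mu,B)$. By (H1), $\rho^*$ is injective and commutes with restriction between levels. If $(\mu,B)$ were $(q-1)$-persistent, so would be $(\mu\circ\rho,\tilde B)$, contradicting the choice of $q$.

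**Step 3:** Let $(\mu,B)$ be $q$-persistent at levels $\alpha<\beta$, with $B$ a box, and set $\eta:=(\beta-\alpha)/3$. Joint folding gives a translate $\lambda^s:=\lambda(\cdot+s)$ with $|u\circ\lambda^s-u\circ\mu|<\eta$ on $B$. Then
$$E_\alpha(\mu,B)\supseteq E_{\alpha+\eta}(\lambda^s,B)\supseteq E_{\beta-\eta}(\lambda^s,B)\supseteq E_\beta(\mu,B).$$
The composite of the three restrictions is nonzero, so the middle one is nonzero. Hence $(\lambda,B+s)$ is $q$-persistent.

**Step 4:** From now on we omit $\lambda$ from the notation. By Step 3 there are a box $B_0$, levels $\alpha<\beta$, and a class $\gamma\in H_c^q(E_\alpha(B_0))$ whose restriction to level $\beta$ is nonzero. We claim that its extension to $E_\alpha(\mathbb R^n)$ is nonzero.

Otherwise, by (H3), its extension to some larger box vanishes. Reach that box through a chain of boxes $B_0\subset\dots\subset B_N$, moving one face at a time. Each $B_r\setminus B_{r-1}$ is then a half-open box. Choose levels $\beta=\alpha_0>\dots>\alpha_N=\alpha$, and let $\gamma_r\in H_c^q(E_{\alpha_r}(B_r))$ be obtained from $\gamma$ by extension and restriction. We have $\gamma_N=0$.

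Suppose $\gamma_r=0$, and consider the exact sequence
$$H_c^{q-1}\big(E_{\alpha_r}(B_r\setminus B_{r-1})\big)\to H_c^q\big(E_{\alpha_r}(B_{r-1})\big)\to H_c^q\big(E_{\alpha_r}(B_r)\big).$$
The class induced by $\gamma$ in the middle group comes from a class in the left group. By Step 2, the latter restricts to zero at level $\alpha_{r-1}$. By (H2), $\gamma_{r-1}=0$. Descending to $r=0$ gives $\gamma_0=0$, a contradiction.

**Step 5:** The map $V$ identifies $E_\alpha(\mathbb R^n)$ with $Y\times\mathbb R^{n-\hat p}$ for a closed set $Y\subseteq\mathbb R^{\hat p}$. By Step 4, (H4) and (H1), we get $q\ge n-\hat p$. Together with $q\le n-|P|$, this gives $\hat p\ge|P|$. ∎

The last lemma replaces the linear algebra of block triangular matrices.

**Lemma 13 (Blocks of a homeomorphism).** *Let $v$ be a homeomorphism of $\mathbb R^d$ such that $v_S$ depends only on $z_N$. Then $|N|\ge|S|$. If $N=S$, then $z_S\mapsto v_S$ is a homeomorphism, and so is $z_{S^c}\mapsto v_{S^c}(z)$ for every fixed $z_S$. In that case, $(v^{-1})_S$ depends only on $\hat z_S$.*

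*Proof.* For fixed $z_N$, the map $z_{N^c}\mapsto v_{S^c}(z)$ is continuous and injective, so $d-|N|\le d-|S|$. If $N=S$, its image is open by invariance of domain, and closed because $v$ is a closed map. It is therefore a homeomorphism onto $\mathbb R^{S^c}$. Thus $v$ maps each slice $\{z_S=\text{const}\}$ onto a whole slice $\{\hat z_S=\text{const}\}$. So $v_S$ is a continuous bijection of $\mathbb R^S$, hence a homeomorphism. ∎

### A.3 Proofs of Theorem 5 and Proposition 7

*Proof of Theorem 5.* Write $p_k:=|\mathrm{Pa}(k)|$ and $\hat p_k:=|\widehat{\mathrm{Pa}}(k)|$. By (1), $v_k\circ\lambda\circ V^{-1}=\hat\lambda_k$. Lemmas 11 and 12, applied to $\pm v_k$, give
$$v_k\text{ couples }i\text{ and }l\quad\Longrightarrow\quad|\mathrm{Pa}(i)\cup\mathrm{Pa}(l)|\le\hat p_k.\tag{3}$$
The four steps below establish, in order, the edge count, the restriction on parents, the graph, and the restriction on children.

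**Step 1 (Edges):** Join $k$ to $j$ when $v_k$ depends on $z_j$. By Lemma 13, this bipartite graph satisfies Hall's condition. Relabel along a perfect matching, so that $v_k$ depends on $z_k$ for every $k$. Then (3) gives $\hat p_k\ge p_k$, and summing gives $\|\hat G\|_0\ge\|G\|_0$. Under Assumption 2, $\hat p_k=p_k$ for all $k$.

**Step 2 (Parents):** Fix $k$, and put $I:=\{j\in[d]:p_j=p_k\}$ and $J:=\{j\in[d]:p_j<p_k\}$. By (3), $v_J$ depends only on $z_J$, and $v_{I\cup J}$ only on $z_{I\cup J}$. Two applications of Lemma 13 show that $z_I\mapsto v_I$ is a homeomorphism for each fixed $z_J$. So $v_k(z_J,\cdot)$ is constant on no nonempty open subset of $\mathbb R^I$.

For $i\in I$, define the open set
$$O_i:=\{z:v_k\text{ is not constant on }z+\mathbb Re_i\}.$$
The union of these sets meets every slice $\{z_J=\text{const}\}$ in a dense subset of that slice.

If $\mathrm{Pa}(l)\not\subseteq\mathrm{Pa}(i)$, then by (3) $v_k$ does not couple $i$ and $l$. For $z\in O_i$, its restriction to $z+\mathbb Re_i+\mathbb Re_l$ depends on $z_i$, and hence not on $z_l$. Thus
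$$z\in O_i,\ \ \mathrm{Pa}(l)\not\subseteq\mathrm{Pa}(i)\quad\Longrightarrow\quad z+\mathbb Re_l\subseteq O_i\text{ and }v_k\text{ is constant on }z+\mathbb Re_l.\tag{4}$$

Suppose a slice contains $z\in O_i$ and $z'\in O_{i'}$, where $i,i'\in I$ are not twins. Let $z''$ agree with $z$ on $\mathrm{Tw}(i)$ and with $z'$ elsewhere.

* It differs from $z$ only in coordinates $l\notin J\cup\mathrm{Tw}(i)$. These satisfy $\mathrm{Pa}(l)\not\subseteq\mathrm{Pa}(i)$, so $z''\in O_i$ by (4).
* It differs from $z'$ only in coordinates $l\in\mathrm{Tw}(i)$. These satisfy $\mathrm{Pa}(l)\not\subseteq\mathrm{Pa}(i')$, so $z''\in O_{i'}$.

But (4) with $l=i'$ shows that $O_i$ and $O_{i'}$ are disjoint, a contradiction.

Each value of $z_J$ therefore determines a unique twin class, namely that of the $i$ for which $O_i$ meets the slice. This class is locally constant in $z_J$, because the $O_i$ are open. It is thus a single class $\mathrm{Tw}(i)$. By (4), density and continuity, $v_k$ depends only on $z_{D(i)}$. Since $v_k$ depends on $z_k$ and $p_k=p_i$, we have $\mathrm{Pa}(i)=\mathrm{Pa}(k)$.

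So $v_k$ depends only on $z_{D(k)}$, for every $k$. As $j\in D(k)$ implies $D(j)\subseteq D(k)$, Lemma 13 gives:
$$z_{D(k)}\mapsto\hat z_{D(k)}\text{ is a well-defined homeomorphism for every }k.\tag{5}$$
In particular, $\mu\mapsto v\circ\mu$ and $\mu\mapsto v^{-1}\circ\mu$ preserve $\mathcal M_G$.

**Step 3 (Graph):** The function $g_k:=v_k\circ\lambda$ depends only on $w_{\mathrm{Pa}(k)}$, and also only on $\hat w_{\widehat{\mathrm{Pa}}(k)}$. Let $\nu_k(w):=|w_{\mathrm{Pa}(k)}|$. Approximating $v^{-1}\circ\nu\in\mathcal M_G$ on $[-1,1]^n$ by a translate of $\lambda$, we find one point $s$ such that, for all $k$,
$$g_k(s+w)\ne g_k(s)\quad\text{whenever }|w_{\mathrm{Pa}(k)}|=1.\tag{6}$$

Call a set $T\ni s$ a *tube of type $(P,\hat P)$* if
$$T=K\times\mathbb R^{[n]\setminus P}\quad\text{and}\quad V(T)=\hat K\times\mathbb R^{[n]\setminus\hat P}$$
with $K$ and $\hat K$ compact. Then $|P|=|\hat P|$, since by (H1) and (H4) both $n-|P|$ and $n-|\hat P|$ equal the lowest degree in which $H_c^*(T)\ne0$. The intersection of tubes of types $(P,\hat P)$ and $(Q,\hat Q)$ is a tube of type $(P\cup Q,\hat P\cup\hat Q)$.

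Let $T_k$ be the connected component of $s$ in $\{g_k=g_k(s)\}$. It has both product forms above, with $P=\mathrm{Pa}(k)$, $\hat P=\widehat{\mathrm{Pa}}(k)$, and $K,\hat K$ closed and connected. By (6), $K$ is compact. Since $p_k=\hat p_k$,
$$H_c^0(\hat K)\cong H_c^{n-p_k}(T_k)\cong H_c^0(K)\ne0.$$
A connected space with a nonzero compactly supported locally constant function is compact. So $T_k$ is a tube. By (5), $\{z_{D(k)}=s_{D(k)}\}$ is a tube of type $(D(k),D(k))$. For an action index $l$, the set $\{w_l=s_l\}$ is a tube of type $(\{l\},\{l\})$.

Now compare the two families of subsets of $[n]$
$$\big(\mathrm{Pa}(k),\,D(k),\,\{l\}\big)_{k\le d<l}\qquad\text{and}\qquad\big(\widehat{\mathrm{Pa}}(k),\,D(k),\,\{l\}\big)_{k\le d<l},$$
where the singletons are absent if $m=0$. Intersecting tubes shows that corresponding unions have equal sizes. By inclusion–exclusion, so do corresponding cells of the two Venn diagrams. Some permutation $\pi$ of $[n]$ therefore maps each set of the first family onto its counterpart.

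This permutation fixes the actions and preserves every $D(k)$, hence every twin class. Relabel by taking $v_{\pi(k)}$ as the $k$th learned factor. Its parent set becomes
$$\pi^{-1}\big(\widehat{\mathrm{Pa}}(\pi(k))\big)=\mathrm{Pa}(\pi(k))=\mathrm{Pa}(k).$$
So $\hat G=G$, and (5) still holds. This proves the second conclusion.

**Step 4 (Children):** We now have $\lambda\circ V^{-1}=v^{-1}\circ\hat\lambda\in\mathcal M_G$. Fix factors $k$ and $j\notin\mathrm{Pa}(k)$, and call $t\mapsto V^{-1}(\hat w+te_j)$ a *$j$-line*. Then
$$\lambda_{\mathrm{Tw}(k)}\text{ is constant along every }j\text{-line}.\tag{7}$$
We must show that $z_i$ is constant along $j$-lines whenever $i\to k$ is an edge that is not slack.

*Case (a): $Q:=\mathrm{Pa}(k)\setminus D(i)$ is nonempty.* Suppose $z_i$ varies along some $j$-line. Parameterize a segment of it by $t\in[0,1]$, in a direction for which $z_i(1)=z_i(0)-3\eta$ with $\eta>0$. Keep the displacement of $\hat z_j$ along this segment fixed. By (5), the path $z_{D(i)}(t)$ is determined by $z_{D(i)}(0)$, so we may change the other coordinates of the starting point without affecting it.

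Put $M:=\max_tz_i(t)-z_i(0)+3\eta$ and pick $l\in Q$. By Assumption 3 there is $r\in\mathbb R$ with
$$\big|\lambda_k(w+re_l)-(w_i-M|w_Q|)\big|<\eta$$
whenever $w_{D(i)}$ lies on this path and $|w_Q|\le1$. Restart the segment with $w_Q(0)=(re_l)_Q$, and let $\rho(t):=|w_Q(t)-w_Q(0)|$. As long as $\rho(t)\le1$, (7) gives
$$z_i(0)-\eta<\lambda_k(w(0))=\lambda_k(w(t))<z_i(t)-M\rho(t)+\eta.$$
By the choice of $M$, this rules out $\rho(t)=1$. So $\rho<1$ throughout, by continuity. At $t=1$ we obtain $z_i(0)-\eta<z_i(0)-2\eta$, a contradiction.

*Case (b): $\mathrm{Pa}(k)\subseteq D(i)$.* Let $C:=\mathrm{Pa}(k)\cap\mathrm{Tw}(i)$. The edge is not slack, so $|C|\le|\mathrm{Tw}(k)|$. Every $l\in\mathrm{Pa}(k)\setminus C$ is a factor with $\mathrm{Pa}(l)\subsetneq\mathrm{Pa}(i)$. Hence $i\in\mathrm{Pa}(k)\setminus D(l)$, and by case (a) $z_l$ is constant along $j$-lines.

By (7), the continuous path $z_C(t)$ therefore stays in the set displayed in Assumption 4. It is constant whenever its starting point is isolated in that set. This holds for a dense set of starting points, so by continuity the path is always constant. ∎

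*Proof of Proposition 7.* If $v$ is $G$-adapted, Lemma 13 applied to $v^{-1}$ gives (5), so $v\circ\lambda\in\mathcal M_G$. If $i\in\mathrm{Pa}(k)$ and $z_i$ depends on $\hat z_j$, then $k\in\mathrm{Ch}(i)\subseteq\mathrm{Ch}(j)$. Thus $w_{\mathrm{Pa}(k)}$ depends only on $\hat w_{\mathrm{Pa}(k)}$, and $v\circ\lambda\circ V^{-1}\in\mathcal M_G$. With Thm. 5, this characterizes the sparsest models.

If no pair $i\ne j$ satisfies (2), adapted maps act coordinatewise. If some pair does, the shear $z_i=\hat z_i+\hat z_j$, with the other coordinates unchanged, is adapted and is not completely disentangled. ∎

### A.4 Understanding the assumptions of Theorem 5

*Proof of Proposition 6.* The law of $\xi_i$ has full support in $C(\mathbb R^{\mathrm{Pa}(i)})$. Indeed, the support of a centered Gaussian measure on a separable Fréchet space is a closed linear subspace (Bogachev, 1998, Sec. 3.6). If it were proper, Hahn–Banach would give a nonzero compactly supported signed measure $\sigma$ with $\int\xi_i\,d\sigma=0$ almost surely. But the variance of this integral is the integral of $|\hat\sigma|^2$ against the spectral density, which is positive. By independence, $\xi$ has full support in $\mathcal M_G$.

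By Arzelà–Ascoli, choose increasing integers $t_r$ such that $\lambda^0(\cdot+s_r)$ converges, where $s_r:=t_r(1,\dots,1)$. The covariances vanish at infinity by Riemann–Lebesgue, and a stationary Gaussian process with this property is mixing (Maruyama, 1949). Since no parent set is empty, $\xi$ is mixing under translation along $(1,\dots,1)$.

Let $U\subseteq\mathcal M_G$ be nonempty and open. The events $\{\xi(\cdot+s_r)\in U\}$ have the same positive probability, and their correlations tend to zero as the indices separate. By Chebyshev's inequality, their empirical frequency converges in probability to this positive number. So, almost surely, infinitely many of them occur.

Applying this to a countable base shows that, almost surely, every element of $\mathcal M_G$ is a subsequential limit of $\xi(\cdot+s_r)$. The same then holds for $\lambda(\cdot+s_r)$, which is Assumption 1. Repeating the argument for $\lambda_k$ alone, in the direction $e_l$, gives Assumption 3.

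Finally, at a fixed point $w$, the Jacobian $\partial\lambda_{\mathrm{Tw}(k)}/\partial w_C$ has independent Gaussian rows. They are nondegenerate because the spectral densities are positive. If $|C|\le|\mathrm{Tw}(k)|$, this matrix almost surely has rank $|C|$ at every rational $w$. A $C^1$ map is injective near a point where its derivative is injective, so Assumption 4 holds. ∎

Three examples show why the hypotheses are there.

**Invertible systems.** If $m=0$ and $\lambda$ is a homeomorphism, then $v:=\lambda$ satisfies (1) with $\hat\lambda=\lambda$. Sparsity cannot distinguish the factors from their values one step later, so some non-invertibility is needed. For non-invertible $\lambda$, the same choice of $v$ shows that injectivity of the representation cannot be dropped.

**Sufficient variability is not enough.** Take $d=3$, $m=0$ and, with indices modulo 3,
$$\lambda_i(z):=\sin z_i+2z_{i+1}+\sin(\sqrt2\,z_{i+1}).$$
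The six nonzero entries of the Jacobian are linearly independent functions. The Jacobians therefore span all matrices supported on $G$, as Lachapelle and Lacoste-Julien (2022) require. Yet the delay coordinates $v(z):=(z_1,\lambda_1(z),z_3)$ form a diffeomorphism, and the learned factors have parent sets $\{2\}$, $\{1,2,3\}$ and $\{1,3\}$. This entangled model also has six edges, and its graph is not isomorphic to $G$.

**Slack edges cannot be ignored.** Let $\mathrm{Pa}(1)=\mathrm{Pa}(2)=\mathrm{Pa}(3)=\{1,2,3\}$ and $\mathrm{Pa}(4)=\{1,2\}$, so that $1\to4$ and $2\to4$ are slack. For smooth $\lambda_4$, let $\Phi_t$ be the flow of a nonzero compactly supported smooth vector field on $\mathbb R^2$ that is tangent to the level curves of $\lambda_4$. Then
$$v(z):=(\Phi_{z_3}(z_1,z_2),z_3,z_4)$$
gives a model with graph $G$. Here $(z_1,z_2)$ depends on $\hat z_3$, although $3\notin\mathrm{Pa}(4)$.

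### A.5 Proofs of Theorem 8 and Proposition 9

*Proof of Theorem 8.* Otherwise there are counterexamples $(\lambda'_r,v_r,\hat\lambda_r,\hat G_r)$ with $R=r$ and $\eta=1/r$. Translating the learned coordinates, we may assume $v_r(0)=0$. By Arzelà–Ascoli, along a subsequence $\hat G_r=\hat G$ is constant, and $v_r$ and $v_r^{-1}$ converge uniformly on compact sets to a bi-Lipschitz homeomorphism $v$ and its inverse.

The two error bounds imply $\hat\lambda_r\to v\circ\lambda\circ V^{-1}$. This limit lies in the closed set $\mathcal M_{\hat G}$, so Thm. 5 applies to $v$ and $\hat G$. The conclusion of Thm. 8 then holds for all large $r$ in the subsequence, a contradiction. ∎

*Proof of Proposition 9.* Define $u_k(y):=\mathbb E\arctan v_k(y+\varepsilon)$, which is real analytic. By hypothesis, $u_k\circ\lambda$ depends only on $\hat w_{\widehat{\mathrm{Pa}}(k)}$. Gaussian convolution is injective on bounded continuous functions and commutes with translations. So $u_k$ depends on $y_j$ if and only if $v_k$ depends on $z_j$. It remains to recover (3), (6) and (7); the rest of App. A.3 is unchanged.

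An analytic function couples any two coordinates on which it depends, since the product of the two partial derivatives is not identically zero. Lemmas 11 and 12, applied to $\pm u_k$, therefore give (3). Steps 1 and 2 follow.

In Step 3, take $g_k:=u_k\circ\lambda$. By analyticity, choose $y$ with $\partial_ku_k(y)\ne0$ for all $k$. Then choose $b\in\mathbb R^d$ such that every $c_k:=\sum_{l\in\mathrm{Tw}(k)}b_l\,\partial_lu_k(y)$ is nonzero. Define $\mu\in\mathcal M_G$ by $\mu_l(w):=y_l+\tau\kappa^{p_l}b_l|w_{\mathrm{Pa}(l)}|$. Since $u_k$ depends only on $y_{D(k)}$, we have, uniformly on $|w_{\mathrm{Pa}(k)}|=1$,
$$u_k(\mu(w))-u_k(\mu(0))=\tau\kappa^{p_k}\big(c_k+O(1/\kappa)\big)+O_\kappa(\tau^2).$$
This is nonzero for all $k$ once $\kappa$ is large and then $\tau>0$ is small. Joint folding now gives (6).

In Step 4, the law of $v_{D(k)}(\lambda(w)+\varepsilon)$ depends only on $\hat w_{\mathrm{Pa}(k)}$, because $\hat G=G$. By (5), this law determines the law of $\lambda_{D(k)}(w)+\varepsilon_{D(k)}$, and hence its mean $\lambda_{D(k)}(w)$. This gives (7).

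Conversely, let $v$ be $G$-adapted and put $P:=\bigcup_{k\in S}\mathrm{Pa}(k)$. By (5), the law of $v_S(\lambda(w)+\varepsilon)$ depends only on $w_P$. As in the proof of Prop. 7, $w_P$ depends only on $\hat w_P$. ∎
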